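# A Logarithmic Barrier for Inferring the Number of Regimes in Online Simulation Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation optimization under regime switching needs an estimate of the number of regimes. Xia et al. (2025) fit a hierarchical Dirichlet process hidden Markov model (HDP-HMM) to $t$ observations and count the global weights above $t^{-1/2}$. We determine how far this rule can be improved. We study the exact posterior, at any truncation level $L\le\infty$ above the true number $R\ge2$, for data with positive transition probabilities and exponential or known-variance Gaussian emissions. The rule is inconsistent: the count tends to $L$. With fixed concentration parameters $\alpha,\gamma$, a threshold $\tau_t$ is consistent if and only if $1/\log t\ll\tau_t\ll1$, and the smallest posterior error probability over all thresholds has exact order $(\log\log t/\log t)^{R+\gamma/L}$. We also characterize the consistent thresholds under Gamma priors on both parameters, and give priors for which none exists. Finally, for Gaussian emissions and fixed $\alpha,\gamma$, the posterior probability that exactly $R$ regimes are occupied tends to $2^{-\gamma(1-R/L)}$. Under Gamma priors on both parameters it tends to one.

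## 1 Introduction

Demand and asset returns often move among a few recurring regimes that cannot be observed directly. For such inputs, Xia et al. (2025) propose choosing the next decision by solving

$$
\min_{x\in\mathcal X}\ \mathbb E_{P(\vartheta\mid\xi^t)}\Big[\sum_{a=1}^{R}w_a^t(\vartheta)\,z(x,\lambda_a)\Big]. \tag{1}
$$

Here $\xi^t$ is the input history, $\vartheta$ parameterizes a Markov switching model (MSM), $w_a^t$ is the predicted probability of regime $a$, and $z$ is the expected simulation output. Their analysis gives the rate $t^{-1/2}$ when $R$ is known.

For unknown $R$, they sample the global weights of an HDP-HMM and count those above $t^{-1/2}$. This extension is supported by an experiment but not by a theorem. We ask whether it admits a guarantee, and how much can be gained by changing the threshold.

The obstacle is that global weights are not visit frequencies. A path that avoids regimes of total weight $s$ pays a prior factor of about $t^{-R\alpha s}$. The data therefore stop penalizing $s$ once it is of order $1/\log t$. To turn this observation into a theorem, we must control all competing explanations of the data, including split regimes and chains that barely mix. We must also do so without losing logarithmic factors.

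Our first contribution is a two-sided bound on the marginal likelihood with this precision. Our second is the classification below, with matching upper and lower bounds on the best error probability when $\alpha,\gamma$ are fixed. It holds under Assumption 3.1.

| Concentration parameters | Consistent thresholds |
|---|---|
| Both fixed | Exactly those with $\tau_t\to0$ and $\tau_t\log t\to\infty$ |
| Gamma priors on both, as in Xia et al. | Exactly those with $\tau_t\to0$ and $\tau_t\ge(\log t)^{-1-o(1)}$ |
| Gamma prior of shape $a_1$ on $\alpha$, with $\gamma$ fixed | One exists if and only if $\gamma(1-R/L)\le a_1+R(R-1)$ |

Our third contribution concerns the usual alternative, which counts the regimes occupied by the hidden path. For Gaussian emissions and fixed $\alpha,\gamma$, we find its exact limiting error. Under Gamma priors on both parameters, we prove that it is consistent.

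Section 2 discusses earlier work, Section 3 sets up the problem, Section 4 states the results, and Section 5 concludes. The proofs are in Appendices A–C.

## 2 Related Works

### 2.1 Counting Mixture Components

For independent data, Rousseau and Mengersen (2011) show that sparse Dirichlet priors shrink surplus weights at nearly the rate $t^{-1/2}$. Guha et al. (2021) recover the number of components by merging and truncating posterior draws. Miller and Harrison (2014) prove that the occupied count of a Dirichlet process mixture is inconsistent. Ascolani et al. (2023) restore consistency, for certain kernels, through a prior on the concentration parameter. Our Theorems 4.5 and 4.6 address the last two questions for dependent data and a hierarchical prior, and Theorem 4.5 identifies the limit.

### 2.2 Counting Hidden Regimes

The HDP-HMM is due to Teh et al. (2006), and Fox et al. (2011) use its finite truncation for sampling. Overcounting has been reported empirically (Fox et al. 2011, Mignemi et al. 2026).

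The closest theory is that of Gassiat and Rousseau (2014). They obtain posterior rates and a consistent order estimator under priors that penalize nearly non-ergodic chains. Van Havre et al. (2016) empty surplus states with specially chosen asymmetric Dirichlet priors. These results do not cover random Dirichlet parameters that can be arbitrarily small, as in the HDP-HMM. Nguyen (2016) studies the HDP base measure with a growing number of observed groups, whereas our groups are hidden and only $R$ of them are large. We know of no earlier sharp threshold conditions or limit laws for regime counts in the HDP-HMM.

Our proofs borrow the comparison of prior masses from Rousseau and Mengersen (2011), interpolation of mixture moments from Wu and Yang (2020), the path count of Whittle (1955), and the projective analysis of filters from Atar and Zeitouni (1997).

## 3 Problem Formulation

### 3.1 The Input Model and the Prior

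Let $g_\lambda$ be either the exponential density with rate $\lambda>0$, or the Gaussian density with mean $\lambda$ and known variance, scaled to one.

For finite $L$, the global weights are $\beta\sim\mathrm{Dir}(\gamma/L,\dots,\gamma/L)$. For $L=\infty$, they have the stick-breaking law $\mathrm{GEM}(\gamma)$, and we set $1/L=0$. Given $\beta$, the transition rows $\pi_i$ are independent Dirichlet vectors with parameter $\alpha\beta$. The emission parameters $\lambda_i$ are independent draws from $H$, and

$$
S_1\sim\beta,\qquad S_{r+1}\sim\pi_{S_r},\qquad \xi_r\sim g_{\lambda_{S_r}}.
$$

Each of $\alpha,\gamma$ is either fixed or has an independent Gamma prior, with shape $a_1$ or $a_2$ respectively. We write $\mathbb P,\mathbb E$ for this joint law and $\Pi_t$ for the posterior given $\xi^t$.

**Assumption 3.1.**

(i) The data come from a stationary MSM with $R$ regimes, $2\le R<L\le\infty$. Its transition matrix $A^c$ has positive entries, and its emission parameters $\lambda_1^c,\dots,\lambda_R^c$ are distinct.

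(ii) $H$ has a bounded density, which is bounded away from zero near each $\lambda_a^c$.

This assumption holds throughout. The true law, expectation and density are $P^c,E^c,p^c$, and convergence in probability refers to $P^c$. We abbreviate

$$
\ell=\log t,\qquad d=R(R-1),\qquad \gamma_*=\gamma(1-R/L).
$$

### 3.2 The Regime Counts

Let $\beta_{(1)}\ge\beta_{(2)}\ge\cdots$ be the ranked weights, and let $\sigma=\sum_{j>R}\beta_{(j)}$ be the surplus weight. For $\tau\in(0,1]$, define

$$
\hat R(\tau)=\#\{j:\beta_j\ge\tau\},\qquad e_t(\tau)=\Pi_t(\hat R(\tau)\ne R),\qquad K_t=\#\{S_1,\dots,S_t\}.
$$

**Definition 3.2.** A deterministic sequence $\tau_t$ is *consistent* if $e_t(\tau_t)\to_p0$. It *saturates* if $\Pi_t(\hat R(\tau_t)\ge\min(j,L))\to_p1$ for every integer $j$.

Algorithm 2 of Xia et al. (2025) reports the mode of $\hat R(\tau_t)$ over a fixed number $m$ of draws. With independent posterior draws, its conditional error probability lies between $e_t^m$ and $me_t$. Its consistency is therefore equivalent to that of $\tau_t$.

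## 4 Theoretical Limits of Regime Counting

### 4.1 The Posterior of the Global Weights

For an event $B$ concerning the parameters and the path, hold the data fixed and put

$$
Z_t(B)=\frac{t^{R^2/2}}{p^c(\xi^t)}\,\mathbb E\Big[1_B\prod_{r\le t}g_{\lambda_{S_r}}(\xi_r)\Big].
$$

Then $\Pi_t(B)=Z_t(B)/Z_t(\Omega)$, where $\Omega$ is the sure event. For a set $I$ of $R$ labels, let $s_I=1-\sum_{i\in I}\beta_i$ and $W_I=\alpha^d\prod_{i\in I}\beta_i^R$. Define

$$
\overline\mu_t(B)=\mathbb E\Big[1_B(1+\alpha)^d\sum_IW_I\,t^{-\alpha s_I/10}\Big],\qquad
\underline\mu_t(B)=\mathbb E\Big[1_B1_{\{\alpha\le\bar\alpha\}}\sum_{I:\,s_I\le1/2}W_I\,t^{-R\alpha s_I}\Big],
$$

where $\bar\alpha=\alpha$ if $\alpha$ is fixed and $\bar\alpha=1$ otherwise. Neither measure depends on the data.

**Lemma 4.1 (Two-sided bound on the marginal likelihood).** For every $\iota>0$ there are constants $c,C>0$ and data events $E_t$ with the following property. For all large $t$, $P^c(E_t)\ge1-\iota$, and every event $B$ determined by $(\alpha,\gamma,\beta)$ satisfies

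$$
Z_t(B)\ge c\,\underline\mu_t(B)\ \text{ on }E_t,\qquad E^c[1_{E_t}Z_t(B)]\le C\big(\overline\mu_t(B)+t^{-1/9}\big).
$$

### 4.2 Limits of Thresholding

Write $Y_t\asymp_p y_t$ when $Y_t/y_t$ and $y_t/Y_t$ are both bounded in probability.

**Theorem 4.2 (Optimal threshold and optimal error).** Let $\alpha,\gamma$ be fixed.

(i) $\tau_t$ is consistent if and only if $\tau_t\to0$ and $\tau_t\log t\to\infty$.

(ii) If $\tau_t\log t\to0$, then $\tau_t$ saturates.

(iii) The smallest error satisfies
$$
\inf_\tau e_t(\tau)\asymp_p\Big(\frac{\log\log t}{\log t}\Big)^{R+\gamma/L}.
$$
This order is attained by $\tau_t=C\log\log t/\log t$ for any sufficiently large constant $C$.

The infimum is taken after the data are seen, so the lower bound covers data-dependent thresholds.

**Theorem 4.3 (Priors on both concentration parameters).** Let $\alpha,\gamma$ have Gamma priors.

(i) $\tau_t$ is consistent if and only if $\tau_t\to0$ and $\limsup_t\log(1/\tau_t)/\log\log t\le1$.

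(ii) If $\log(1/\tau_t)/\log\log t\to\infty$, then $\tau_t$ saturates.

In particular, $t^{-1/2}$ saturates under the prior of Xia et al. (2025). Their online procedure resets $L$ to one more than the largest sampled count. Start it from $L>R$, use exact posterior draws, and let the initial history grow. Over any fixed number of stages it then reports $L,L+1,L+2,\dots$ with probability tending to one. This does not conflict with their experiment, where $48\le t\le72$ and $t^{-1/2}$ is within a factor of two of $1/\log t$.

**Theorem 4.4 (Priors for which no threshold works).** Let $\gamma$ be fixed, and let $\alpha$ have a Gamma prior of shape $a_1$. A consistent threshold exists if and only if $\gamma_*\le a_1+R(R-1)$. Otherwise $\inf_\tau e_t(\tau)\asymp_p1$.

### 4.3 The Number of Occupied Regimes

**Theorem 4.5 (Exact limits).** Let $\alpha,\gamma$ be fixed. Suppose the emissions are Gaussian, or they are exponential and $H$ is concentrated on $\{\lambda>\frac12\min_a\lambda_a^c\}$. Then the posterior law of $\frac12R\alpha\sigma\log t$ converges in total variation, in probability, to $\mathrm{Gamma}(\gamma_*,1)$. Moreover,

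$$
\Pi_t(K_t=R)\to_p2^{-\gamma(1-R/L)}.
$$

For the untruncated model the limit is $2^{-\gamma}$, whatever $\alpha$ and the true parameters are. The base 2 is a ratio of exponents. Surplus regimes are occupied once their entry probability exceeds about $t^{-1}$, but are detected only above about $t^{-1/2}$.

**Theorem 4.6 (Consistency of the occupied count).** If $\alpha,\gamma$ have Gamma priors, then $\Pi_t(K_t=R)\to_p1$ for both emission families.

## 5 Summary

The parametric scale $t^{-1/2}$ cannot serve as a threshold for HDP-HMM weights. Under the prior of Xia et al. (2025), their rule can be repaired by using the threshold $1/\log t$ or by counting occupied regimes. With fixed concentration parameters, even the best threshold has an error that decays only logarithmically.

These results concern exact posteriors and well-specified models. They do not limit other estimators of $R$, and they do not quantify the effect of overcounting on the decision in (1).

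## Appendix A. Proof of Lemma 4.1

Constants $c,C>0$ may depend on the truth, the prior and $\iota$, but not on $t$ or on the events considered. We always take $t$ large.

For a path, let $N_j$ count visits to $j$, let $n_{ij}$ count transitions from $i$ to $j$, and let $n_i=\sum_jn_{ij}$. Put $\kappa_y(n)=y(y+1)\cdots(y+n-1)/n!$. Integrating out the rows gives

$$
\mathbb P(S_1,\dots,S_t\mid\alpha,\beta)=\beta_{S_1}\prod_i\frac{\prod_jn_{ij}!}{n_i!}\cdot\frac{\prod_j\kappa_{\alpha\beta_j}(n_{ij})}{\kappa_\alpha(n_i)}. \tag{2}
$$

For $q\ge1$, the $\mathrm{Beta}(p,q)$ density at $y$ is at most

$$
2p\,((p+q)y)^p/y, \tag{3}
$$

because $\Gamma(p+q)/\Gamma(q)\le(p+q)^p$ and $\Gamma(1+p)\ge1/2$.

### A.1 The Lower Bound

Call a path on $\{1,\dots,R\}$ *good* if every $n_{ab}\ge ct$. For small $c$, the true path is good with probability tending to one. Relabel a good path by a bijection onto $I$.

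Stirling's formula gives

$$
\frac{\prod_bn_{ab}!}{n_a!}\ge c\,t^{(R-1)/2}\prod_b(A^c_{ab})^{n_{ab}}.
$$

Also $\kappa_y(n)\asymp yn^{y-1}$, uniformly over $0<y\le\bar\alpha$ and $n\ge1$. For $\alpha\le\bar\alpha$, the ratio of (2) to the true probability of the path is therefore at least $c\beta_{S_1}W_It^{-R\alpha s_I}t^{-d/2}$.

In both emission families, the log likelihood ratio for the observations in regime $a$ has the form

$$
(\lambda-\lambda_a^c)T_a-N_a\big(\psi(\lambda)-\psi(\lambda_a^c)\big),
$$

with $\psi$ smooth. Its uniform average over $|\lambda-\lambda_a^c|\le t^{-1/2}$ is at least $-C$. By Jensen's inequality, the likelihood ratio has $H$-integral at least $ct^{-1/2}$.

Sum over good paths, sets $I$ and bijections. Each relabeled path is counted at most $R!$ times, and $d+R=R^2$. Hence, simultaneously for all $B$,

$$
Z_t(B)\ge c\,P^c(\text{good}\mid\xi^t)\,\underline\mu_t(B).
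$$

The conditional probability tends to one in probability, which proves the lower bound.

### A.2 Reduction to Constraints on the Path

Partition the parameter space into the nearest-point cells $V_a$ of the $\lambda_a^c$. Define

$$
D(\lambda)=\min\{1,\min_a|\lambda-\lambda_a^c|^2\},\qquad d_a(\lambda)=(\lambda-\lambda_a^c)1\{\lambda\in V_a,\ |\lambda-\lambda_a^c|<1\}.
$$

**Lemma A.1.** There are bounded functions $f_0,f_a,\tilde f_a$ whose means $F_0,F_a,\tilde F_a$ under $g_\lambda$ satisfy

$$
F_0\ge cD,\qquad F_0(\lambda_a^c)=0,\qquad|F_a-1_{V_a}|\le CD,\qquad|\tilde F_a-d_a|\le CD.
$$

*Proof.* For exponential emissions, the means of $e^{-k\xi}$, $0\le k\le2R$, span the functions $p(\lambda)/\prod_{k=1}^{2R}(\lambda+k)$ with $\deg p\le2R$. For $F_0$, take $p=\prod_a(\lambda-\lambda_a^c)^2$.

For Gaussian emissions, the means of $\xi^ke^{-\xi^2/2}$ span the functions $p(\lambda)e^{-\lambda^2/4}$ with $p$ polynomial. Let $p$, of degree less than $2R$, match $e^{\lambda^2/4}$ and its derivative at each $\lambda_a^c$. The $2R$-th derivative of $e^{\lambda^2/4}$ is bounded below by a positive constant. The Hermite remainder formula thus gives $e^{\lambda^2/4}-p\ge c\prod_a(\lambda-\lambda_a^c)^2$. Take $F_0=1-pe^{-\lambda^2/4}$, which tends to one at infinity.

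In both spaces, values and first derivatives at the $R$ points can be prescribed freely. Match those of $1_{V_a}$ and of $d_a$. The last two bounds follow from Taylor's theorem near these points and from boundedness elsewhere. ∎

Put $r_0=9R^2$ and $k_0=Rr_0+1$. Let $X$ be the vector with coordinates

$$
\frac1t\sum_rf_0(\xi_r),\qquad\frac1t\sum_r\tilde f_a(\xi_r),\qquad\frac1t\sum_{r\le t-k+1}\prod_{j=1}^kf_{w_j}(\xi_{r+j-1}),
$$

where $w$ ranges over words in $\{1,\dots,R\}$ of length $k\le k_0$. Let $x^c$ have the corresponding coordinates $0$, $0$ and $x_w^c$, where $x_w^c>0$ is the true stationary probability of $w$. We use the maximum norm.

By geometric ergodicity, $E^c|X-x^c|^2=O(1/t)$. So $E_t=\{|X-x^c|\le M_0/\sqrt t\}$ has probability as close to one as desired when $M_0$ is large.

Let $x=\mathbb E[X\mid S,\lambda]$ and $\Delta=\sqrt t\,|x-x^c|$. Given the path and the parameters, the observations are independent. McDiarmid's inequality bounds the conditional probability of $E_t$ by $Ce^{-c\Delta^2}$. Therefore

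$$
\bar Z(B):=E^c[1_{E_t}Z_t(B)]=t^{R^2/2}\,\mathbb P(B\cap E_t)\le Ct^{R^2/2}\,\mathbb E[1_Be^{-c\Delta^2}]. \tag{4}
$$

This step needs no mixing of the fitted chain.

In (4) we may discard $\{\Delta>\ell\}$, $\{\alpha>\ell^2\}$ and $\{K_t>\ell^5\}$, at a cost smaller than any power of $t$. Only the last event, with $L=\infty$, needs comment. At each step, the conditional probability of a first visit to the labels above $m$ is at most $\sum_{j>m}\beta_j$. Thus $\mathbb P(K_t>m)\le t\,\mathbb E(\gamma/(1+\gamma))^m$, and it suffices to split at $\gamma=\ell^2$.

Let $v(j)$ be the index of the cell containing $\lambda_j$. If $|x-x^c|\le\delta$, where $t^{-1/2}\le\delta\le2\ell t^{-1/2}$, then Lemma A.1 gives:

- **(a)** $\sum_jN_jD(\lambda_j)\le Ct\delta$.
- **(b)** Each word $w$ of length at most $k_0$ occurs $tx_w^c+O(t\delta)$ times in $v(S_1),\dots,v(S_t)$.
- **(c)** $|\sum_jN_jd_a(\lambda_j)|\le Ct\delta$ for every $a$.

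### A.3 Anti-Concentration of the Transition Counts

Fix $\alpha,\beta,v,\delta$. Call a state *large* if $N_j>t^{3/4}$. Call a path *admissible* if it satisfies (b), has $K_t\le\ell^5$, and has at most $r_0$ large states. Its other states then receive at most $t^{7/8}$ visits in total.

The *type* of a path is $(S_1,(n_{ij}))$. Let $Q$ be the law of the type given $\alpha,\beta$, and put $c_0=\min_wx_w^c/(8r_0^{k_0})$.

**Lemma A.2.** For every set $\mathcal A$ of types of admissible paths, there is a set $\mathcal A^+$ of types with

$$
Q(\mathcal A)\le C(1+\alpha)^d\delta^d\,Q(\mathcal A^+).
$$

Each member of $\mathcal A^+$ comes from a member of $\mathcal A$ by changing only entries $n_{ij}\ge2c_0t$, each by at most $c_0t$.

*Proof.* Circulations on the complete directed graph on $\{1,\dots,R\}$, loops included, form a space of dimension $d+1$. Choose a basis $C_0,\dots,C_d$ of simple directed cycles.

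Consider the word that traverses $C_l$ exactly $r_0$ times. By (b), it occurs at least $t\min_wx_w^c/4$ times at positions where the hidden path uses only large states. Some hidden word therefore accounts for at least $2c_0t$ of these occurrences. Among its $r_0+1$ states at the starting vertex of the cycle, two coincide.

We obtain a closed walk $\Gamma_l$ of bounded length $|\Gamma_l|$, all of whose edges have counts at least $2c_0t$. Its image under $v$ is a positive multiple of $C_l$. Identify walks with their edge counts, and set

$$
U_l=|\Gamma_0|\Gamma_l-|\Gamma_l|\Gamma_0,\qquad1\le l\le d.
$$

These are circulations with total count zero, and their images under $v$ are linearly independent. Fix one such choice for each type in $\mathcal A$. Let $\mathcal A^+$ consist of the types with the same starting state and counts

$$
n'=n+\sum_lz_lU_l,\qquad z\in\mathbb Z^d,\quad|z|\le ct/(1+\alpha).
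$$

For small $c$, these counts have the same support, total and net flows as $n$. They are thus realized by paths with the same endpoints.

Whittle's formula (1955), in its spanning-tree form, states that the number of paths of a given type is

$$
\prod_i\frac{n_i!}{\prod_jn_{ij}!}\ \sum_{\mathcal T}\prod_{(i,j)\in\mathcal T}\frac{n_{ij}}{n_i}.
$$

Here $\mathcal T$ ranges over spanning trees of the visited states, directed toward the final state. When we multiply by (2), the factorials cancel.

Passing from $n$ to $n'$ changes boundedly many rows, and changes each count by a bounded factor. So the tree sum changes by a bounded factor. The same holds for the $\kappa$ factors, since

$$
\Big|\log\frac{\kappa_y(n+1)}{\kappa_y(n)}\Big|\le\frac{1+\alpha}{n}\qquad(0<y\le\alpha,\ n\ge1).
$$

Hence $Q(n)\le CQ(n')$.

Each $n$ has at least $(ct/(1+\alpha))^d$ choices of $z$. Conversely, each $n'$ arises from at most $C(t\delta)^d$ pairs $(n,z)$. Indeed, the walks use only the at most $1/c_0$ edges with $n'_{ij}\ge c_0t$, so there are boundedly many choices of walks. Given the walks, (b) for words of length two and linear independence confine $z$ to a box of side $Ct\delta$. Summing $Q(n)\le CQ(n')$ over the pairs proves the lemma. ∎

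### A.4 The Upper Bound

Let $O_I=\sum_{j\notin I}N_j$, and define the disjoint events

$$
G_I=\{n_{ij}\ge c_0t\text{ for all }i,j\in I,\ \ O_I\le t^{7/8}\}.
$$

**Lemma A.3.** Suppose $B\cap G_I\subseteq B_I$ for every $I$, where $B_I$ is determined by $(\alpha,\gamma,\beta,O_I)$. Then, for $m\ge0$,

$$
\bar Z(B\cap\{\Delta\ge m\})\le Ce^{-cm^2}\Big(\sum_I\mathbb E\big[(1+\alpha)^d1_{\{\alpha\le\ell^2\}}1_{G_I\cap B_I}\big]+t^{-1/9}\Big). \tag{5}
$$

Also, for fixed $0<\eta<1/4$,

$$
\bar Z\Big(\bigcup_I\big(G_I\cap\{O_I>t^{1/2+\eta}\}\big)\Big)=O(t^{-\eta/3}). \tag{6}
$$

*Proof.* We bound the prior probability of $B\cap\{|x-x^c|\le\delta\}$ outside the discarded events. The map $v$ is independent of the path and of $(\alpha,\gamma,\beta)$. Given all of these, the $\lambda_j$ are independent with bounded densities.

For state $j$, the restriction imposed by (a) has probability at most $C(t\delta/N_j)^{1/2}$. For a large state this is at most $t^{-1/9}$. Paths with more than $r_0$ large states thus contribute at most $t^{-R^2}$.

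The remaining paths are admissible. Call the most visited state in each cell its *leader*. It has at least $ct$ visits, so by (a) its parameter is within distance one of the true value. Given the parameters of the other states, (c) confines it to an interval of length $C\delta$. Hence (a) and (c) have conditional probability at most

$$
C\delta^R\min\{1,(t\delta/N_*)^{1/2}\}, \tag{7}
$$

where $N_*$ is the largest visit count among non-leaders.

If there are more than $R$ large states, (7) and Lemma A.2 bound the contribution by $C\delta^{R^2}t^{-1/9}\,\mathbb E(1+\alpha)^d$.

Otherwise the large states form a set $I$ with one state in each cell, and (b) gives $n_{ij}\ge2c_0t$ on $I\times I$. The changes in Lemma A.2 leave $O_I$ fixed and stay within $G_I\cap B_I$. The contribution is then at most $C\delta^{R^2}$ times the sum in (5).

Now extract a factor $e^{-cm^2}$ from (4), and sum over $\delta=k/\sqrt t$ for $1\le k\le\lceil\ell\rceil$. Since $\sum_kk^{R^2}e^{-c(k-1)^2}<\infty$, we obtain (5). For (6), note that $N_*\ge O_I/\ell^5$ in the last case, so (7) supplies a further factor $C\ell^3t^{-\eta/2}$. ∎

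It remains to bound the probability of $G_I$ when $\alpha\le\ell^2$. Given the path, row $i$ is Dirichlet with parameters $\alpha\beta_j+n_{ij}$. On $G_I$, the inequalities of Chebyshev and Markov show that, with conditional probability at least $1/2$,

$$
\pi_{ij}\ge c_0/4\quad\text{and}\quad\pi_i(I^c)\le t^{-1/9}\qquad\text{for all }i,j\in I.
$$

Given only $\alpha,\beta$, one row meets these conditions with probability at most

$$
C\,\mathbb E\Big[\prod_{j\in I}\pi_{ij}\,1\{\pi_i(I^c)\le t^{-1/9}\}\Bigm|\alpha,\beta\Big]
\le C\alpha^{R-1}\prod_{j\in I}\beta_j\cdot\Pr(Y\le t^{-1/9}),
$$

where $Y\sim\mathrm{Beta}(\alpha s_I,\alpha(1-s_I)+R)$. By (3), the last probability is at most $2t^{-\alpha s_I/10}$. The rows are independent, so

$$
\mathbb P(G_I\mid\alpha,\beta)\le CW_I\,t^{-\alpha s_I/10}. \tag{8}
$$

Apply (5) with $B_I=B$ and $m=0$. Intersecting $E_t$ with $\{P^c(\text{good}\mid\xi^t)\ge1/2\}$ completes the proof of Lemma 4.1. ∎

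## Appendix B. Proofs for Section 4.2

Given $\gamma$, weight each pair $(\beta,I)$ by $\prod_{i\in I}\beta_i^R$. The resulting measure has total mass $\omega(\gamma)\le1$. The Dirichlet moment formula, or the Ewens formula if $L=\infty$, gives $\omega(\gamma)\asymp\gamma^{R-1}$ on $(0,1]$. After normalization and up to relabeling, $\beta=((1-s)u,\ s\tilde u)$, with independent

$$
s\sim\mathrm{Beta}(\gamma_*,R^2+R\gamma/L),\qquad u\sim\mathrm{Dir}_R(R+\gamma/L),\qquad\tilde u\sim\mathrm{Dir}_{L-R}(\gamma/L). \tag{9}
$$

Here $\mathrm{Dir}_k$ is the symmetric Dirichlet law on $k$ coordinates. For finite $L$, (9) is Dirichlet conjugacy. For $L=\infty$, it holds with $\tilde u\sim\mathrm{GEM}(\gamma)$, because GEM is invariant under size-biased permutation (Pitman 1996).

We regard $\overline\mu_t$ and $\underline\mu_t$ as measures on $(\alpha,\gamma,s,u,\tilde u)$. Given $\gamma$, they leave the laws of $u$ and $\tilde u$ unchanged.

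In each case below, both measures have total mass of the same order $z_t\ge\ell^{-C}$. By Markov's inequality, we may shrink $E_t$ slightly so that $Z_t(\Omega)\asymp z_t$ on it. Write $\Pi_t(B)\lesssim y$ for $E^c[1_{E_t}\Pi_t(B)]\le Cy$. Lemma 4.1 becomes

$$
\Pi_t(B)\lesssim\overline\mu_t(B)/z_t+t^{-1/10},\qquad\Pi_t(B)\ge c\,\underline\mu_t(B)/z_t\ \text{ on }E_t. \tag{10}
$$

We use three elementary implications.

- **(E)** For $\tau\le1/2$, $\hat R(\tau)\ne R$ requires $s\ge\tau$ or $\min u<2\tau$.
- **(U)** If $u_1<\tau$ and $s<\tau$, then $\hat R(\tau)<R$.
- **(O)** If $\tau\le1/(4R)$, $2\tau\le s\le1/2$, $\min u\ge1/(2R)$ and $\max\tilde u\ge1/2$, then $\hat R(\tau)>R$.

**Proof of Theorem 4.2.** Here $z_t=\ell^{-\gamma_*}$. Under $\overline\mu_t/z_t$, the density of $y=s\ell$ is at most $Cy^{\gamma_*-1}e^{-\alpha y/10}$. Under $\underline\mu_t/z_t$, it is at least $cy^{\gamma_*-1}e^{-R\alpha y}$ on $(0,\ell/2]$. All coordinates of $u$ and $\tilde u$ are positive with fixed laws, so (ii) follows from (10).

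Put $\nu=R+\gamma/L$, so that $\Pr(u_1<\tau)\asymp\tau^\nu$. By (E),

$$
e_t(\tau)\lesssim\tau^\nu+e^{-c\tau\ell}+t^{-1/10}.
$$

By (U) and (O), on $E_t$ and simultaneously in $\tau$,

$$
e_t(\tau)\ge c\tau^\nu\quad(\tau\ge1/\ell),\qquad e_t(\tau)\ge ce^{-C\tau\ell}\quad(\tau\le1/(4R)).
$$

These bounds give (i) and the upper bound in (iii). For the lower bound in (iii), fix a small $c'>0$. If $\tau\ge c'\log\ell/\ell$, use the first lower bound. Otherwise the second gives $e_t(\tau)\ge c/\ell$, which suffices because $\nu\ge2$. ∎

**Proof of Theorem 4.3.** Put $\Lambda=\log\ell$, $k=a_2+R-1$ and $s_0=\Lambda^{k+1}/\ell$. The prior density of $\gamma$, multiplied by $\omega$, is at most $C\gamma^{k-1}e^{-c\gamma}$. It is of order $\gamma^{k-1}$ on $(0,1]$.

Integrating out $\alpha$ in $\overline\mu_t$ leaves a factor at most $C\min\{1,1/(s\ell)\}$. Hence

$$
\overline\mu_t(s>s_0\text{ or }\gamma>\Lambda)\le C\Lambda^{-k-1}.
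$$

Let $p_\gamma$ be the density of $s$ in (9). For $\gamma\le\Lambda$ and $s\le s_0$, (3) gives

$$
p_\gamma(s)\le2\gamma e^{-c\gamma\Lambda}/s,\qquad\int_0^{s_0}p_\gamma\le2e^{-c\gamma\Lambda}. \tag{11}
$$

For $\gamma\le1$ and $s\le1/2$, we also have $p_\gamma(s)\ge c\gamma s^{\gamma_*-1}$. So $\{\gamma\le1/\Lambda,\ s\le1/\ell\}$ has $\underline\mu_t$-mass at least $c\Lambda^{-k}$. Together these bounds show that $z_t=\Lambda^{-k}$ and

$$
\overline\mu_t(s\ge\tau)/z_t\le C\,\frac{1+\log_+(s_0/\tau)}{\Lambda}. \tag{12}
$$

Since $1/u_1$ has mean at most $2R$ for every $\gamma$, we have $\overline\mu_t(\min u<2\tau)\le C\tau z_t$. With (E) and (12), this proves sufficiency in (i).

For necessity, restrict to $\gamma\le1/\Lambda$ and $s\le1/\ell$. If $\tau_t$ stays away from zero along a subsequence, (U) has $\underline\mu_t$-mass at least $cz_t$. If $\tau_t\le\ell^{-1-\eta}$ along a subsequence for some $\eta>0$, then (O) has mass at least

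$$
c\int_0^{1/\Lambda}\gamma^k\int_{2\ell^{-1-\eta}}^{1/\ell}s^{\gamma_*-1}\,ds\,d\gamma\ge c_\eta z_t.
$$

For (ii), (11) shows that $\gamma\Lambda$ is tight in $(0,\infty)$ under $\overline\mu_t/z_t$. Under (9), the variables $1/((1-s)u_a)$ and $\gamma\log(1/(s\tilde u_j))$, for each fixed $j$, are tight uniformly in $\gamma\le1$. This follows from the Beta marginals, or from stick-breaking if $L=\infty$. On $1/M\le\gamma\Lambda\le M$, we have $\gamma\log(1/\tau_t)\to\infty$. On this range, failure to count $\min(j,L)$ weights therefore has $\overline\mu_t$-mass $o(\Lambda^{-k})$. Let $M\to\infty$. ∎

**Proof of Theorem 4.4.** Put $m=a_1+d$. After $\alpha$ is integrated out, both measures give $s$ a density of order

$$
s^{\gamma_*-1}\min\{1,(s\ell)^{-m}\}\qquad\text{on }(0,1/2].
$$

The same upper bound holds on $(1/2,1)$. Thus $z_t$ is $\ell^{-\gamma_*}$, $\ell^{-m}\log\ell$ or $\ell^{-m}$, according as $\gamma_*<m$, $\gamma_*=m$ or $\gamma_*>m$.

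In the first two cases, $\tau_t=1/\log\ell$ gives $\overline\mu_t(s\ge\tau_t)=o(z_t)$, and (E) proves consistency. In the third, $\underline\mu_t/z_t$ dominates a constant multiple of the fixed law (9) on $\{s\le1/2\}$. At $\tau_0=1/(4R)$, both (U) and (O) have positive probability under that law. The first forces an error for every $\tau\ge\tau_0$, and the second for every $\tau\le\tau_0$. ∎

## Appendix C. Proofs for Section 4.3

Suppose $\alpha,\gamma$ are both fixed or both have Gamma priors. From now on, $I$ denotes the labels of the $R$ largest weights. Write $G=G_I$, $O=O_I$ and

$$
\mathcal H_M=\{\sigma\le M/\ell,\ \ \beta_{(R)}\ge(1-\sigma)/M\}.
$$

Appendix B shows that $\Pi_t(\mathcal H_M^c)$ vanishes in probability as $t\to\infty$ and then $M\to\infty$. It also gives $\mathbb P(\mathcal H_M)\le C_M\overline\mu_t(\Omega)\le C_Mz_t$.

On $\mathcal H_M$, any other set $I'$ of $R$ labels has $s_{I'}\ge1/(2M)$. By (8), these sets contribute at most $C\overline\mu_t(s\ge1/(2M))=o(z_t)$ to (5). So for every event $B$ determined by $(\alpha,\gamma,\beta,O)$,

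$$
\Pi_t\big(\mathcal H_M\cap(B\cup G^c)\big)\lesssim C_M\,\mathbb E\big[(1+\alpha)^d1_{B\cap G}\mid\mathcal H_M\big]+o(1). \tag{13}
$$

### C.1 Rare Regimes Are Undetectable

**Lemma C.1.** Let $P$ be the law of $t$ observations from an MSM on $I$ whose transition matrix $A$ has entries at least $c$. Let $P'$ come from an MSM on $I\cup J$ with the same initial law and the same emissions on $I$. Suppose that, under $P'$:

- $a\in I$ moves to $b\in I$ with probability $(1-\epsilon_a)A_{ab}$, where $\epsilon_a\le\epsilon\le1/2$;
- each state in $J$ moves into $J$ with probability at most $\zeta$.

Let $\chi\ge1$ satisfy $\int(\sum_Jg_{\lambda_j})^2/\sum_Ig_{\lambda_a}\le\chi^2$. If $\chi\zeta$ is below a constant depending only on $c$, then $\mathrm{KL}(P\|P')\le Ct\chi^2\epsilon^2$.

*Proof.* Put $\varrho=\sum_Jg_{\lambda_j}/\sum_Ig_{\lambda_a}$. Let $o_r$ be the $P'$-odds that $S_r\in J$ given $\xi^r$. Then $o_1=0$, and Bayes' rule gives

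$$
o_{r+1}\le C(\epsilon+\zeta o_r)\varrho(\xi_{r+1}).
$$

Under $P$, the conditional second moment of $\varrho(\xi_{r+1})$ is at most $\chi^2$. By induction, $\|o_r\|_2\le C\chi\epsilon$, with norms taken under $P$.

Let $\phi_r$ be the $P$-filter, and let $\phi_r'$ be the $P'$-filter conditioned on $I$. Let $h_r$ be their Hilbert projective distance, which is the oscillation of $\log(\phi_r'/\phi_r)$. The positive matrix $A$ contracts this distance by a factor $\rho<1$ depending only on $c$ (Birkhoff 1957), and Bayes updates preserve it.

Up to normalization, the $P'$-prediction on $I$ differs from $\phi_r'A$ by coordinatewise factors in $[1-\epsilon,1+Co_r]$. Thus $h_1=0$ and $h_{r+1}\le\rho h_r+C(\epsilon+o_r)$. It follows that $\|h_r\|_2\le C\chi\epsilon$.

Let $q$ be the predicted probability of $J$ at time $r+1$. Then $q\le\min\{1/2,\epsilon+\zeta o_r\}$, so $\|q\|_2\le C\epsilon$. The ratio $Y$ of the $P'$-predictive density to the $P$-predictive density satisfies

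$$
(\log Y)_-\le h_{r+1}+2q,\qquad(Y-1)_+\le C\big(h_{r+1}+q\,\varrho(\xi_{r+1})\big).
$$

The second bound uses the fact that all $P$-predictive weights are at least $c$. Since $Y-1-\log Y\le(\log Y)_-^2+(Y-1)_+^2$, each step contributes at most $C\chi^2\epsilon^2$ to the divergence. ∎

### C.2 Proof of Theorem 4.5

Fix $M$ and $0<\eta<1/8$. For $a,b\in I$, put

$$
\epsilon_a=\pi_a(I^c),\qquad\epsilon=\max_a\epsilon_a,\qquad A_{ab}=\pi_{ab}/(1-\epsilon_a).
$$

Removing the weighting in (9) describes the prior given $\mathcal H_M$. The variables $s=\sigma$, $u$ and $\tilde u$ are independent, and $\tilde u$ has the law in (9). The density of $s$ is proportional to $(1+o(1))s^{\gamma_*-1}$ on $(0,M/\ell]$.

*Step 1: Finitely many surplus states suffice.* A row gives a set of global weight $y\le1/2$ a mass distributed as $\mathrm{Beta}(\alpha y,\alpha(1-y))$. Its density at $q$ is at most

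$$
Cy\,q^{-1}(1-q)^{\alpha/2-1}. \tag{14}
$$

Let $J$ contain the $\min(k,L-R)$ heaviest labels outside $I$. Call the parameters *tame* if

$$
\pi_i((I\cup J)^c)\le t^{-2}\quad(i\in I\cup J),\qquad\pi_j(I^c)\le\ell^{-1/2}\quad(j\in J).
$$

Given $\mathcal H_M$, the second condition fails with probability $o(1)$, by Markov's inequality. The first is automatic if $L$ is finite and $k\ge L$. If $L=\infty$, (14) bounds its failure probability by $CM(R+k)(\gamma/(1+\gamma))^k$. Tameness therefore has probability arbitrarily close to one for large $k$ and $t$.

*Step 2: Localization.* With tame parameters, the chain starts in $I$ and remains in $I\cup J$ with probability $1-o(1)$. On this event, its expected number of visits to $J$ is at most $2t\epsilon$. So if $\epsilon<t^{-1/2-3\eta}$, then $O>t^{1/2-2\eta}$ has probability $o(1)$.

If some $\epsilon_a>t^{-1/2+2\eta}$, then with probability $1-o(1)$ more than $t^{1/2+\eta}$ of the first $\lfloor c_0t\rfloor$ draws from row $a$ leave $I$. In that case $G\cap\{O\le t^{1/2+\eta}\}$ has probability $o(1)$. By (14), the remaining values of $\epsilon$ have probability at most $CM\eta$.

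Apply (13) to $\{t^{1/2-2\eta}<O\le t^{1/2+\eta}\}$, and apply (6) to larger $O$. This gives

$$
\Pi_t\big(\mathcal H_M\setminus(G\cap\{O\le t^{1/2-2\eta}\})\big)\lesssim C_M\eta+o(1).
$$

By (5), $\Delta$ is tight under the posterior. When $\Delta$ is bounded and $O\le\sqrt t$, constraints (a)–(c) put one state of $I$ in each cell. They also put the emission parameters and empirical transition probabilities of these states within $O(t^{-1/2})$ of the truth.

Given the path and $\beta$, the rows are Dirichlet and independent of the data. The inequalities of Chebyshev and Markov therefore localize the posterior to

$$
\mathcal R=\mathcal H_M\cap\{\epsilon\le t^{-1/2-\eta}\}\cap\{|(A,\lambda_I)-(A^c,\lambda^c)|\le M'/\sqrt t\text{ after relabeling}\}.
$$

Precisely, $\Pi_t(\mathcal R^c)$ vanishes in probability as $t\to\infty$, then $M'\to\infty$ and $\eta\to0$, and finally $M\to\infty$.

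*Step 3: Replacing the likelihood.* Given $\beta$, the pair $(A,\lambda_I)$ is independent of the exit probabilities, the outside rows and the outside emission parameters. Uniformly on $\mathcal H_M$, the last condition in $\mathcal R$ has probability of order $t^{-R^2/2}$, and the condition on $\epsilon$ has probability bounded below. Hence $\mathbb P(\mathcal R)=O(t^{-R^2/2}z_t)$, and the conclusion of Step 1 also holds given $\mathcal R$.

The hypothesis on the emissions ensures that, for $H$-almost every $\lambda$, the integral $\int g_\lambda^2/\sum_Ig_{\lambda_a}$ stays bounded as $\lambda_I\to\lambda^c$. Thus, for fixed $k$, the integral condition of Lemma C.1 holds with $\chi=\log\ell$, with conditional probability $1-o(1)$.

For tame parameters, start the chain from $u$ and redirect into $J$ all transitions that leave $I\cup J$. This changes the law of the data by $o(1)$ in total variation. Let $p_\theta$ be the likelihood of the $R$-state model $\theta=(u,A,\lambda_I)$, and let $p$ be the full likelihood. Lemma C.1 with $\zeta=\ell^{-1/2}$ and Pinsker's inequality give, on letting $k\to\infty$ after $t\to\infty$,

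$$
E^c\int_{\mathcal R}\frac{|p-p_\theta|}{p^c}\,d\mathbb P=o(\mathbb P(\mathcal R))=o(t^{-R^2/2}z_t).
$$

Since $Z_t(\Omega)\ge cz_t$ on $E_t$, replacing $p$ by $p_\theta$ on $\mathcal R$ changes the posterior of the parameters by $o_p(1)$ in total variation.

*Step 4: The limits.* The rows of $A$ have prior $\mathrm{Dir}(\alpha(1-s)u)$. On $\mathcal R$, this density is uniformly $1+o(1)$ times that of $\mathrm{Dir}(\alpha u)$. So the prior of $\theta$ and $(s,\epsilon)$ on $\mathcal R$ is a product measure, up to a factor $1+o(1)$. The likelihood $p_\theta$ therefore leaves the law of $(s,\epsilon)$ asymptotically unchanged.

Put $y=R\alpha s\ell$. The Beta distribution function gives

$$
\mathbb P(\epsilon\le t^{-b}\mid\beta)=(1+o(1))e^{-by},
$$

uniformly on $\mathcal H_M$ and for $b\ge1/2$. Given $\mathcal R$, the limiting posterior density of $y$ is thus proportional to $y^{\gamma_*-1}e^{-(1/2+\eta)y}$ on $(0,R\alpha M]$. Removing the localization shows that $y/2$ has the limit $\mathrm{Gamma}(\gamma_*,1)$. It also shows that both $\Pi_t(\epsilon\le1/t)$ and $\Pi_t(\epsilon\le1/(t\ell))$ converge in probability to

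$$
\frac{\int_0^\infty y^{\gamma_*-1}e^{-y}\,dy}{\int_0^\infty y^{\gamma_*-1}e^{-y/2}\,dy}=2^{-\gamma_*}.
$$

It remains to compare these events with $\{K_t=R\}$. On $\mathcal H_M\cap G\cap\{K_t=R\}$, the conditional mean of $\epsilon$ given the path and $\beta$ is $O(1/(t\ell))$. So $\epsilon\le1/t$ with conditional probability $1-o(1)$.

Conversely, $\mathcal R\cap\{\epsilon\le1/(t\ell),\ K_t>R\}$ has prior probability at most $(M+1)\mathbb P(\mathcal R)/\ell$. Its posterior probability vanishes, because $E^cZ_t(B)=t^{R^2/2}\mathbb P(B)$. Since $K_t\ge R$ on $G$, the theorem follows. ∎

### C.3 Proof of Theorem 4.6

By (12), $\Pi_t(\sigma>1/(\ell\log\ell))\to_p0$.

Integrate out the rows. Before the path first leaves $I$, its $(n+1)$-th departure from any given state leaves $I$ with probability $\alpha\sigma/(\alpha+n)$. Hence

$$
\mathbb P(O\ge1\mid\alpha,\beta)\le\sigma+R\sum_{n=0}^{t}\frac{\alpha\sigma}{\alpha+n}\le C(1+\alpha)\sigma\ell.
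$$

Apply (13) with $B=\{\sigma\le1/(\ell\log\ell),\ O\ge1\}$. Since $\alpha$ is independent of $\mathcal H_M$ and has all moments, the right side tends to zero. Letting $M\to\infty$ gives $\Pi_t(G\cap\{O=0\})\to_p1$. On this event $K_t=R$. ∎

## References

Ascolani F, Lijoi A, Rebaudo G, Zanella G (2023) Clustering consistency with Dirichlet process mixtures. *Biometrika* 110(2).

Atar R, Zeitouni O (1997) Exponential stability for nonlinear filtering. *Annales de l'Institut Henri Poincaré B* 33(6).

Birkhoff G (1957) Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society* 85(1).

Fox EB, Sudderth EB, Jordan MI, Willsky AS (2011) A sticky HDP-HMM with application to speaker diarization. *Annals of Applied Statistics* 5(2A).

Gassiat E, Rousseau J (2014) About the posterior distribution in hidden Markov models with unknown number of states. *Bernoulli* 20(4).

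Guha A, Ho N, Nguyen X (2021) On posterior contraction of parameters and interpretability in Bayesian mixture modeling. *Bernoulli* 27(4).

Mignemi G, Tancini D, Bartolucci F (2026) Generalized infinite hidden Markov models. arXiv:2610.31337.

Miller JW, Harrison MT (2014) Inconsistency of Pitman–Yor process mixtures for the number of components. *Journal of Machine Learning Research* 15.

Nguyen X (2016) Borrowing strength in hierarchical Bayes: Posterior concentration of the Dirichlet base measure. *Bernoulli* 22(3).

Pitman J (1996) Random discrete distributions invariant under size-biased permutation. *Advances in Applied Probability* 28(2).

Rousseau J, Mengersen K (2011) Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society B* 73(5).

Teh YW, Jordan MI, Beal MJ, Blei DM (2006) Hierarchical Dirichlet processes. *Journal of the American Statistical Association* 101(476).

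van Havre Z, Rousseau J, White N, Mengersen K (2016) Overfitting hidden Markov models with an unknown number of states. arXiv:1602.02466.

Whittle P (1955) Some distribution and moment formulae for the Markov chain. *Journal of the Royal Statistical Society B* 17(2).

Wu Y, Yang P (2020) Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48(4).

Xia J, Wang H, Wang S, Ng SH (2025) An online non-stationary simulation optimization approach based on regime switching. arXiv:2508.12634.
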